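# Projecting Neural Network Controllers onto Dissipativity Constraints: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based training restores a closed-loop dissipativity certificate after each learning step by moving the weights of a neural network controller. This paper studies how close that step can come to the nearest certified controller.

First, a bisection over linear matrix inequalities (LMIs) is given that competes with every controller whose storage function has prescribed plant-side factors. For a given plant and factors, its approximation ratio is $O(\sqrt{(n_\phi+2)\kappa})$, where $n_\phi$ is the number of neurons and $\kappa$ is the condition number of the controller block of the competitor's storage function. Second, the exponent of $\kappa$ is shown to be optimal. Already on an elementary plant, it is NP-hard to achieve $\kappa^{1/2-\varepsilon}$ times any polynomial in the controller size. Finally, if $\kappa$ is unrestricted and the controller order is part of the input, the distance is NP-hard to approximate within $2^{N^{1-\varepsilon}}$, where $N$ is the input length. This holds for every plant that has a rational certified controller, and for the distance to the nearest real stable matrix or passive system.

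## 1 Introduction

A neural network controller can be trained for reward while keeping a formal guarantee, by following each learning step with a projection onto a set of certified controllers. Gu et al. (2022) and Junnarkar et al. (2022) do this for stability. Junnarkar, Arcak and Seiler (2024), referred to below as JAS, extend the approach to dissipativity of uncertain plants. A projection that moves the weights too far undoes the learning, so one would like the nearest certified controller. Testing a given controller is an LMI problem, and JAS show that finding some certified controller is one too. The certified set, however, is not convex in the weights.

One class of methods selects a certificate first. JAS project in convexifying variables, improve the conditioning of the resulting certificate, freeze it, and then project the weights. The last projection is exact for the frozen certificate, but they give no comparison with the nearest certified controller. A second class penalizes the largest eigenvalue of the matrix inequality (JAS; Calafiore and El Ghaoui, 2026).

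The same question arises in numerical linear algebra. Local methods are available for the nearest stable matrix (Orbandexivry et al., 2013; Noferini and Poloni, 2021) and the nearest passive system (Gillis and Sharma, 2018). We know of no earlier hardness result for these unstructured problems. Hardness is known for static output feedback with bounded gains (Blondel and Tsitsiklis, 1997) and, recently, with unrestricted gains (Löfberg, 2026; see also Ahmadi et al., 2026; Barkai and Shames, 2026; Liu, 2026).

In this paper, we show that the quality of a tractable projection is governed by the condition number $\kappa$ of the controller block of the storage matrix. With the other factors of that matrix fixed, we give an LMI method whose ratio grows as $\sqrt\kappa$ and does not depend on the conditioning of the activation multiplier. Our primary result is that any smaller exponent is NP-hard to achieve. When the whole storage matrix is fixed, we show that projection in the entrywise $\ell_p$ norm reduces exactly to LMIs for $p=\infty$ and is NP-hard for every finite $p$.

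Compared to JAS, we obtain an approximation guarantee. Their two-stage step, taken without back-off, has an unbounded ratio even with two neurons and $\kappa=1$. Compared to the work on static output feedback, where feasibility is hard, we treat a setting where feasibility is an LMI problem and every weight may move. Compared to Nesterov and Protasov (2020), who find nearest stable nonnegative matrices in row-wise norms, we assume no sign pattern.

Several tools are borrowed. Absorbing a certificate into the unknown weights is standard (Scherer et al., 1997; JAS). Writing entrywise perturbation bounds as linear inequalities goes back to Oettli and Prager (1964). Lemma 2 uses cubic blocks placed at separated frequencies, as Löfberg (2026) does. We prove it in full because we need a quantitative margin.

Section 2 defines the problem, Section 3 presents the projection method, and Section 4 proves the lower bounds. Section 5 gives examples for the two training procedures of JAS.

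### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Distances are Frobenius unless stated otherwise. For $W\succ0$, $\kappa(W)=\|W\|\|W^{-1}\|$. For $C$ of full row rank, $C^+=C^\top(CC^\top)^{-1}$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. A matrix is *unstable* if it has an eigenvalue with positive real part.

## 2 Problem Setup

We use the plant model of JAS. Collect the uncertainty output and the disturbance in $\omega=(w_p,d)$, and the uncertainty input and the performance output in $z=(v_p,e)$:

$$
\dot x_p=A_px_p+B_\omega\omega+B_uu,\qquad z=C_zx_p+D_{z\omega}\omega+D_{zu}u,\qquad y=C_yx_p+D_{y\omega}\omega .
$$

Let $\sigma(\omega,z)$ be the quadratic supply rate minus the quadratic form in the integral quadratic constraint on the uncertainty. As in JAS, we assume that $\sigma$ is concave in $z$, that is, $\sigma(0,z)\le0$.

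### 2.1 Neural Network Controller Model

The controller has state $x_k\in\mathbb R^{n_k}$ and neuron outputs $w\in\mathbb R^{n_\phi}$. With $\xi=(x_k,w,y)$, it is

$$
\dot x_k=\theta_x\xi,\qquad v=\theta_v\xi,\qquad u=\theta_u\xi,\qquad w=\phi(v),
$$

where $\phi$ acts entrywise, vanishes at zero, and has slopes in $[0,1]$. The weight matrix $\theta$ stacks $\theta_x,\theta_v,\theta_u$. We write $D$ for the block of $\theta_v$ that multiplies $w$.

### 2.2 Dissipativity Certificates

Let $x=(x_p,x_k)$. A matrix $P\succ0$ and a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)\succ0$ *certify* $\theta$ if

$$
2x^\top P\dot x+2w^\top\Lambda(v-w)\le\sigma(\omega,z)\qquad\text{for all }(x,w,\omega). \tag{1}
$$

Here $\dot x$, $v$ and $z$ stand for the linear expressions above. This is the condition of JAS, written as a quadratic form. Their well-posedness condition $\Lambda D+D^\top\Lambda\prec2\Lambda$ can be added to the definition without changing any theorem below.

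Every $P\succ0$ has a unique decomposition

$$
x^\top Px=x_p^\top Qx_p+(x_k+Gx_p)^\top W(x_k+Gx_p),\qquad Q\succ0,\quad W\succ0. \tag{2}
$$

The matrix $W$ is the controller block of $P$. We call $Q$ and $G$ the *plant-side factors*.

### 2.3 The Projection Problem

Given weights $\theta'$, we seek a certified $\theta$ of the same dimensions with $\|\theta-\theta'\|_F$ small. The sharp lower bound uses the *elementary plant*

$$
\dot x_p=-x_p,\qquad y=d,\qquad e=u,\qquad \sigma=d^2-e^2, \tag{3}
$$

with scalar $d$ and $e$. Its idle state serves only to make the plant and controller orders equal, as JAS require. Setting $x_p=0$ in (1) shows that any certificate for this plant can be replaced by one with $(Q,G)=(I,0)$ and the same $W$ and $\Lambda$.

## 3 Projection by Linear Matrix Inequalities

In this section we fix $Q$ and $G$ and search jointly over $W$, $\Lambda$ and the weights. Write $\theta=\theta'+\Delta$ and define

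$$
Y_x=W(\Delta_x+GB_u\Delta_u),\qquad Y_v=\Lambda\Delta_v. \tag{4}
$$

By (2), the left side of (1) equals

$$
2x_p^\top Q\dot x_p+2(x_k+Gx_p)^\top W(\dot x_k+G\dot x_p)+2w^\top\Lambda(v-w),
$$

where

$$
\begin{aligned}
W(\dot x_k+G\dot x_p)&=W\big[(\theta_x'+GB_u\theta_u')\xi+G(A_px_p+B_\omega\omega)\big]+Y_x\xi,\\
\Lambda(v-w)&=\Lambda(\theta_v'\xi-w)+Y_v\xi .
\end{aligned}
$$

Both $\dot x_p$ and $z$ are affine in $\Delta_u$, and $\sigma$ is concave in $z$. A Schur complement therefore turns (1) into an LMI in $(W,\Lambda,Y_x,Y_v,\Delta_u)$.

For a fixed $\delta>0$, let $\mathcal L(\delta)$ consist of this LMI, the condition $\Lambda\succ0$, and

$$
\begin{gathered}
\|\Delta_u\|_F\le\delta,\qquad |e_i^\top Y_v|\le\delta\lambda_i\quad(i=1,\dots,n_\phi),\\
W\succeq\mu I\succ0,\qquad \begin{bmatrix}Z&Y_x^\top\\Y_x&W\end{bmatrix}\succeq0,\qquad \operatorname{tr}Z\le\delta^2\mu,
\end{gathered} \tag{5}
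$$

with auxiliary variables $\mu$ and $Z$. All of these constraints can be written as LMIs.

**Theorem 1.** *Fix $Q\succ0$ and $G$, and let $g=1+\|GB_u\|$.*

*(a) Every solution of $\mathcal L(\delta)$ gives, through (4), a certified controller with $\|\theta-\theta'\|_F\le g\sqrt{n_\phi+2}\,\delta$.*

*(b) If $\theta^*$ is certified by $(Q,G,W^*,\Lambda^*)$, then $\mathcal L(\delta)$ is feasible whenever $\delta\ge g\sqrt{\kappa(W^*)}\,\|\theta^*-\theta'\|_F$.*

**Proof.** Let $F=\Delta_x+GB_u\Delta_u$. The map $(\Delta_x,\Delta_v,\Delta_u)\mapsto(F,\Delta_v,\Delta_u)$ and its inverse have norm at most $g$.

For (a), each row of $\Delta_v$ has norm at most $\delta$, and so does $\Delta_u$. Also,

$$
\|F\|_F^2=\operatorname{tr}(Y_x^\top W^{-2}Y_x)\le\mu^{-1}\operatorname{tr}(Y_x^\top W^{-1}Y_x)\le\delta^2 .
$$

Summing the squares of these $n_\phi+2$ bounds proves the claim.

For (b), take $\Delta=\theta^*-\theta'$, $W=W^*$, $\Lambda=\Lambda^*$, $\mu=\lambda_{\min}(W^*)$ and $Z=F^\top W^*F$. Then $\operatorname{tr}Z\le\mu\,\kappa(W^*)g^2\|\Delta\|_F^2\le\delta^2\mu$. The remaining constraints are immediate. ∎

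Up to its tolerance, bisection on $\delta$ thus returns a certified controller with

$$
\|\theta-\theta'\|_F\le g^2\sqrt{(n_\phi+2)\,\kappa(W^*)}\;\|\theta^*-\theta'\|_F \tag{6}
$$

simultaneously for all $\theta^*$ as in (b). No knowledge of $\kappa(W^*)$ is needed. On the elementary plant $g=1$, and with $(Q,G)=(I,0)$ the bound covers every certified controller.

**Remark.** We treat LMI feasibility as tractable, as is customary, although its exact bit complexity is open. The lower bounds below also apply to algorithms that solve polynomially many LMI problems of polynomial size, unless such algorithms can decide 3SAT.

## 4 Lower Bounds

In this section we first encode 3SAT in a feedback problem with a quantitative margin. We then scale the controller realization so that small changes of the weights act as the feedback gain.

### 4.1 A Hard Family of Feedback Problems

We use the bound of Elsner (1985). For $n\times n$ matrices $X$ and $Y$, every eigenvalue of either matrix lies within

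$$
(\|X\|+\|Y\|)^{1-1/n}\,\|X-Y\|^{1/n} \tag{7}
$$

of an eigenvalue of the other.

Consider a 3SAT formula with $m$ variables. Let $\nu$ be its total number of variables and clauses, and set $n=2(2m+\nu+1)$.

**Lemma 2.** *Fix a square matrix $A_0$, possibly empty. Given the formula and an integer $\Gamma\ge m$, one can compute, in time polynomial in $\nu$ and $\log\Gamma$, rational $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, $C\in\mathbb R^{m\times n}$ and $\eta_0\in(0,1]$ such that the following hold.*

*(a) $Cb=0$, $CC^\top\succeq I$ and $|b|\ge1$. The norms of $b$ and $C$ are polynomial in $\nu$, the norm of $A$ is polynomial in $\nu\Gamma$, and $\log(1/\eta_0)=O(\nu\log(\nu\Gamma))$.*

*(b) If the formula is satisfiable, then $A+bh^\top C$ is Hurwitz for some $h\in\{-1,1\}^m$.*

*(c) Otherwise, $\operatorname{diag}(A_0,A+bh^\top C)+E$ is unstable for all $h\in\mathbb R^m$ with $|h|\le\Gamma$ and all $E$ with $\|E\|\le\eta_0$.*

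**Proof.** First, we define blocks $A_j(h)=A_j+b_jh^\top C_j$ for $j=1,\dots,\nu+1$.

- For variable $i$, take the companion matrix of
$$s^3+(2+h_i)s^2+(2+h_i)s+\tfrac92+4h_i,$$
so that $b_j=e_3$ and $C_j=-e_i\begin{bmatrix}4&1&1\end{bmatrix}$. For $|h_i|\le1$ the coefficients are positive, and the second Hurwitz determinant is $h_i^2-\frac12$. The block is therefore Hurwitz for $h_i=\pm1$ and unstable for $|h_i|\le\frac12$.
- For each clause, take the scalar $-\frac54-\ell(h)$ with $b_j=1$, where $\ell(h)$ is the sum of the three literal values $\pm h_i$.
- With $c=\sum_{j\le\nu}C_jb_j$, take as the last block the scalar $-1-\sum_i|c_i|-h^\top c$, with $b_j=1$ and $C_j=-c$.

If $h\in\{-1,1\}^m$ is a satisfying assignment, all blocks are Hurwitz, and the scalar blocks are at most $-\frac14$. If the formula is unsatisfiable, then for any real $h$ either some $|h_i|\le\frac12$, or the signs of $h$ violate a clause, whose block then exceeds $\frac14$. By compactness of $[-\frac12,\frac12]$, there is an absolute rational constant $\rho>0$ such that the largest real part of an eigenvalue of the blocks is at most $-2\rho$ in the first case and at least $2\rho$ in the second.

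Next, we place the blocks at separated frequencies. For an integer $\Omega$, let

$$
A=\operatorname{diag}_j(A_j\otimes I_2+j\Omega\,I\otimes J),\qquad b=\operatorname{col}_j(b_j\otimes e_1),\qquad C=\operatorname{row}_j(2C_j\otimes e_1^\top).
$$

The last block gives $Cb=0$, and the variable blocks give $CC^\top\succeq I$.

Diagonalizing $J$ shows that $A+bh^\top C$ is unitarily similar to $\mathrm i\Omega\mathcal J+H$. Here $\mathcal J=\operatorname{diag}(jI)$, with $j=\pm1,\dots,\pm(\nu+1)$, and $H_{jj}=A_{|j|}(h)$. For $|h|\le\Gamma$ we have $\|H\|_F\le\beta$, where $\beta=\nu^{O(1)}\Gamma\ge1$ does not depend on $\Omega$.

Let $H_0$ be the block diagonal part of $H$. Define $V_{jj}=0$ and $V_{jl}=H_{jl}/(\mathrm i\Omega(j-l))$ for $j\ne l$. Then $\|V\|\le\beta/\Omega$ and

$$
(I+V)(\mathrm i\Omega\mathcal J+H)-(\mathrm i\Omega\mathcal J+H_0)(I+V)=VH-H_0V .
$$

For $\Omega\ge4\beta^2$, it follows that $A+bh^\top C$ is similar to $X+E_1$, where $X=\mathrm i\Omega\mathcal J+H_0$ and $\|E_1\|\le4\beta^2/\Omega\le1$.

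Let $s$ be an eigenvalue of $X+tE_1$, with $t\in[0,1]$. The smallest singular value of $sI-X$ is at most $\|E_1\|$. Since $X$ is block diagonal, for some $j$ the number $s-\mathrm ij\Omega$ is an eigenvalue of a matrix within $\|E_1\|$ of $H_{jj}$. These blocks have size one or three, so (7) puts $s$ within

$$
r=(2\beta+1)^{2/3}(4\beta^2/\Omega)^{1/3}
$$

of an eigenvalue of $X$.

As $t$ runs from 0 to 1, each eigenvalue thus moves continuously inside a union of $n$ discs of radius $r$. It ends within $2nr$ of where it started. Choosing $\Omega$ polynomial in $\nu\Gamma$ makes $2nr\le\rho$. This proves (b), and in the unsatisfiable case it leaves an eigenvalue with real part at least $\rho$.

Finally, $\operatorname{diag}(A_0,A+bh^\top C)$ has dimension $O(\nu)$ and norm polynomial in $\nu\Gamma$. Applying (7) to this matrix gives (c), with $\eta_0$ as in (a). ∎

### 4.2 Optimality of the Square Root

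The construction has two scales. Across them, small changes of the weights can implement any moderate state feedback for the pair $(A,b)$. The neurons then force the feedback encoded in the certificate to be close to an output feedback $h^\top C$.

**Theorem 3.** *Fix $\varepsilon\in(0,\frac12)$ and $c>0$. For the elementary plant (3), given rational $\theta'$, $\delta>0$ and $\kappa\ge1$, it is NP-hard to distinguish between the following cases.*

*(i) Some controller within distance $\delta$ of $\theta'$ has a certificate with $\kappa(W)\le\kappa$.*

*(ii) Every certified controller, whatever its certificate, is farther than $(n_k+n_\phi)^c\,\kappa^{1/2-\varepsilon}\,\delta$ from $\theta'$.*

**Proof.** Set $n_\phi=2(n+m)$, and apply Lemma 2 with $A_0$ empty and $\Gamma=12mn_\phi$. Choose an integer $c_1$, polynomial in $\nu$, with

$$
c_1\ge\sqrt n\,|b|,\qquad c_1\ge2n_\phi\sqrt m\,\|C\|+\sqrt n .
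$$

Define

$$
\eta=\frac{\eta_0}{13c_1},\qquad \Pi=I-C^+C,\qquad T=\begin{bmatrix}\eta^{-1}\Pi&\ \frac1{2n_\phi}C^+\end{bmatrix},\qquad B=\begin{bmatrix}T&-T\end{bmatrix}.
$$

For an integer $L\ge1$, let $\theta'$ be the controller with state $x_k=(a,\bar\chi)\in\mathbb R\times\mathbb R^n$ given by

$$
\dot a=-a,\qquad \dot{\bar\chi}=A\bar\chi+L(ba+Bw),\qquad v=\mathbf 1a,\qquad u=0 .
$$

We work in the coordinate $\chi=\bar\chi/L$, in which the equations do not involve $L$:

$$
\dot a=-a,\qquad \dot\chi=A\chi+ba+Bw,\qquad v=\mathbf 1a. \tag{8}
$$

In passing to (8), changes of the weights from $\bar\chi$ to $\dot a$ and $v$ are multiplied by $L$. No other change of a coefficient of (8) is enlarged.

*Satisfiable formulas.* Take $h$ from Lemma 2(b). Put $f=h^\top C$ and $\tilde a=a-f\chi$. Change the first and last equations of (8) to

$$
\dot a=-a+f(I+A)\chi,\qquad v=\mathbf 1(a-f\chi).
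$$

Only weights from $\chi$ are changed, so the distance from $\theta'$ is at most $\nu^{O(1)}/L$. Since $fb=0$,

$$
\dot{\tilde a}=-\tilde a-fBw,\qquad \dot\chi=(A+bf)\chi+b\tilde a+Bw,\qquad v=\mathbf 1\tilde a .
$$

We have $fT=\begin{bmatrix}0&h^\top/(2n_\phi)\end{bmatrix}$, so the entries of $fB$ are at most $1/(2n_\phi)$ in magnitude. With $\Lambda=I/n_\phi$,

$$
2\tilde a\dot{\tilde a}+2w^\top\Lambda(v-w)\le\frac1{n_\phi}\sum_i\big(-2\tilde a^2+3|\tilde a||w_i|-2w_i^2\big)\le-\frac{\tilde a^2}2-\frac{|w|^2}{2n_\phi}.
$$

Let $P_*\succ0$ solve $(A+bf)^\top P_*+P_*(A+bf)=-I$. Then $2\chi^\top P_*\dot\chi\le|P_*(b\tilde a+Bw)|^2$. Hence the storage $\tilde a^2+\tau\chi^\top P_*\chi$, with $(Q,G)=(I,0)$, satisfies (1) for

$$
\tau^{-1}=2n_\phi\,\big\|P_*\begin{bmatrix}b&B\end{bmatrix}\big\|_F^2 .
$$

All these data are rational, have bit length polynomial in $\nu$, and do not depend on $L$. Returning to $\bar\chi$ multiplies the condition number by at most $L^2$. There is thus a computable $K=2^{\nu^{O(1)}}\ge1/\eta$ such that (i) holds with

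$$
\delta=K/L,\qquad \kappa=KL^2 .
$$

*Unsatisfiable formulas.* Suppose that a certified $\theta$ has $\|\theta-\theta'\|_F\le\eta$. In the coordinates $(a,\chi)$, write the quadratic form of its block $W$ as $p(a-f\chi)^2+\chi^\top P_2\chi$, where $p>0$, $P_2\succ0$, and $f$ is a row vector. Setting $x_p=0$ and $d=0$ in (1) gives

$$
p(a-f\chi)(\dot a-f\dot\chi)+\chi^\top P_2\dot\chi+w^\top\Lambda(v-w)\le0. \tag{9}
$$

Let $t$ be the largest magnitude of an entry of $fT$, and set $h^\top=fC^+$. Then $f=h^\top C+f\Pi$ and $fb=f\Pi b$, so

$$
|h|\le2n_\phi\sqrt m\,t,\qquad |f\Pi|\le\sqrt n\,\eta t,\qquad |f|\le c_1t,\qquad |fb|\le c_1\eta t. \tag{10}
$$

We evaluate (9) on two subspaces on which the weights multiplied by $L$ drop out.

First, choose $i$ with $-(fB)_i=t$. Set $\chi=0$, $a=1$ and $w=w_ie_i$. Then

$$
\dot a-f\dot\chi=\alpha_1+\alpha_2w_i,\qquad v_i-w_i=\gamma_1-\gamma_2w_i .
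$$

Here $\alpha_1$ is within $\eta(1+|f|)$ of $-1-fb$, $\alpha_2$ is within $\eta(1+|f|)$ of $t$, and $\gamma_1,\gamma_2\in[1-\eta,1+\eta]$. The choice $w_i=\gamma_1/\gamma_2\ge\frac12$ reduces (9) to $\alpha_1+\alpha_2w_i\le0$. Hence $\alpha_2\le2|\alpha_1|$, and (10) gives

$$
t\le2+3\eta+5c_1\eta t\le3+t/2 .
$$

Therefore $t\le6$ and $|h|\le\Gamma$.

Second, set $w=0$ and $a=f\chi$. Let $\tilde A$ and $\tilde b$ be the perturbed coefficients in the equation for $\dot\chi$. Then (9) reads $\chi^\top P_2(\tilde A+\tilde bf)\chi\le0$, so $\tilde A+\tilde bf$ is not unstable. However,

$$
\|\tilde A+\tilde bf-(A+bh^\top C)\|\le\eta+\eta|f|+|b|\,|f\Pi|\le13c_1\eta=\eta_0,
$$

which contradicts Lemma 2(c). Every certified controller is therefore farther than $\eta\ge1/K$ from $\theta'$.

*Choice of $L$.* We have $\kappa^{1/2-\varepsilon}\delta\le K^{3/2}L^{-2\varepsilon}$. Take $L$ of polynomial bit length with $L^{2\varepsilon}\ge(n_k+n_\phi)^cK^{5/2}$. Then (ii) holds for every unsatisfiable formula. ∎

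A projection method satisfying (6) with a smaller exponent of $\kappa$ would separate cases (i) and (ii) by the distance it moves. The exponent $\frac12$ is therefore optimal.

**Remark.** Small learning steps do not remove the difficulty. Multiply the expressions for $\dot x_k$ and $v-w$ in $\theta'$ by a small $\tau>0$. This preserves certificates and multiplies both distances in the proof by $\tau$. The instance is then arbitrarily close to the controller with $\dot x_k=-\tau x_k$, $v-w=-\tau w$ and $u=0$, which is certified by identity matrices.

### 4.3 Arbitrary Plants

With three scales, no neurons are needed and the plant can be arbitrary. We assume that the plant has a certified controller $\theta_0$ with rational weights, which holds whenever (1) is strictly feasible. Setting $w=0$ in (1) shows that we may take $\theta_0$ to have no neurons. Let $P_0$ be its certificate.

**Theorem 4.** *Fix such a plant and $\varepsilon\in(0,1)$. Given a rational controller $\theta'$ of bit length $N$, of arbitrary order and with $n_\phi=0$, it is NP-hard to approximate its distance to the certified set within a factor $2^{N^{1-\varepsilon}}$.*

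**Proof.** Apply Lemma 2 with $A_0$ equal to the closed-loop state matrix under $\theta_0$. Since $Cb=0$, the orthogonal projectors $\Pi_b=bb^\top/|b|^2$ and $\Pi_C=C^+C$ have orthogonal ranges. Let

$$
L=\lceil3\Gamma/\eta_0\rceil,\qquad U=L^{-1}\Pi_b+(I-\Pi_b-\Pi_C)+L\Pi_C .
$$

Form $\theta'$ by appending to $\theta_0$ a disconnected block of states with state matrix $UAU^{-1}$.

If the formula is satisfiable, then for $h$ from Lemma 2(b) the matrix

$$
UAU^{-1}+L^{-2}bh^\top C=U(A+bh^\top C)U^{-1}
$$

is Hurwitz. The controller with this block is certified by the direct sum of $P_0$ and a Lyapunov matrix. Its distance from $\theta'$ is at most $\nu^{O(1)}/L^2$.

Now let the formula be unsatisfiable. The closed-loop state matrix under any $\theta$ is $\operatorname{diag}(A_0,UAU^{-1})+E$, where $\|E\|\le c_0\|\theta-\theta'\|_F$ and $c_0$ depends only on the plant. Suppose $\|E\|\le\Gamma/L^2$, and let $E_{22}$ be the block of $E$ on the appended states. We have $\|U^{-1}-L\Pi_b\|\le1$ and $\|U-L\Pi_C\|\le1$. The similarity $\operatorname{diag}(I,U)$ therefore transforms the closed-loop matrix into

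$$
\operatorname{diag}(A_0,\;A+L^2\Pi_bE_{22}\Pi_C)+E',\qquad \|E'\|\le3L\|E\|\le\eta_0 .
$$

Moreover, $L^2\Pi_bE_{22}\Pi_C=bh^\top C$ with $h^\top=L^2b^\top E_{22}C^+/|b|^2$, and $|h|\le\Gamma$. By Lemma 2(c), the closed-loop matrix is unstable. Inequality (1) with $\omega=0$ excludes this for a certified controller. The distance is thus at least $\Gamma/(c_0L^2)$.

The two cases differ by a factor $\Gamma/\nu^{O(1)}$, while $N\le\nu^{O(1)}\log\Gamma$. Taking $\Gamma=2^{\nu^a}$ for a large enough constant $a$ makes this factor exceed $2^{N^{1-\varepsilon}}$. ∎

Equal plant and controller orders can be restored by appending idle stable states to the plant. The proof uses the certificate only to exclude instability, which gives the following consequence.

**Corollary 5.** *For every $\varepsilon\in(0,1)$, each of the following is NP-hard to approximate within $2^{N^{1-\varepsilon}}$, in the Frobenius or the spectral norm:*

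- *the distance from a rational matrix to the real Hurwitz matrices;*
- *the distance from a rational single-input single-output state-space model to the real models that are passive with a positive definite quadratic storage function.*

**Proof.** For the first, use the matrix $UAU^{-1}$ above with $A_0$ empty. For the second, apply Theorem 4 to the static plant $y=d$, $e=u$, with $\sigma=de$ and $\theta_0=0$. The two norms differ by a factor polynomial in $\nu$. ∎

### 4.4 Fixed Storage Function

If all of $P$ is frozen and $\Lambda$ remains free, tractability depends on the norm.

**Theorem 6.** *Consider the entrywise $\ell_p$ distance from $\theta'$ to the controllers certified by a given $P$ and some $\Lambda$.*

*(a) For $p=\infty$, the existence of such a controller within distance $\delta$ is equivalent to feasibility of an LMI.*

*(b) Fix $1\le p<\infty$, a plant as in Section 4.3, and $P=P_0$, and let $n_\phi$ be part of the input. The distance is NP-hard to approximate within some factor greater than one. Under the Unique Games Conjecture, it is NP-hard to approximate within every constant factor.*

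**Proof.** For (a), with $P$ fixed, (1) is an LMI in $(\Delta_x,\Delta_u,Y_v,\Lambda)$. The entrywise bounds on $\Delta_x$ and $\Delta_u$ are linear. The bound on $\Delta_v$ is exactly $|(Y_v)_{ij}|\le\delta\lambda_i$.

For (b), take a directed graph on $q$ vertices without self-loops. Let $\varphi$ be the least number of vertices meeting all directed cycles. Approximating $\varphi$ within any factor below $7/6$ is NP-hard, because the problem contains vertex cover (Håstad, 2001). Under the conjecture, every constant factor is NP-hard (Svensson, 2013).

Fix a rational $\epsilon\in(0,1)$. For each vertex $i$, append to $\theta_0$ two neurons $i^-$ and $i^+$, disconnected from $x_k$, $y$ and $u$. Give the connection $i^-\to i^+$ weight 1 and call it *light*. For each arc $i\to j$, give $i^+\to j^-$ a weight exceeding $q+(5q)^3/\epsilon^2$ and call it *heavy*.

Deleting the light connections of $\varphi$ suitable vertices leaves a feedforward network. Taking $\lambda_j=\tau^j$ in topological order, with $\tau$ small, gives $\Lambda D+D^\top\Lambda\prec2\Lambda$. So the distance is at most $\varphi^{1/p}\le q$.

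Conversely, consider a certified controller within distance $q$. Setting $x=0$ and $\omega=0$ in (1) gives $\Lambda D+D^\top\Lambda\preceq2\Lambda$. For a light or heavy connection $j\to l$, put $t=\sqrt{\lambda_j/\lambda_l}$. The corresponding $2\times2$ principal minor yields

$$
|D_{lj}|\le t^2|D_{jl}|+2t\sqrt{(1-D_{jj})(1-D_{ll})}\le5q\max(t,t^2).
$$

A heavy connection therefore has $t>5q/\epsilon$, and a light connection with $|D_{lj}|\ge\epsilon$ has $t\ge\epsilon/(5q)$. Around a cycle the two kinds alternate, and the product of the values $t$ is one. Every cycle must then contain a light connection whose weight has changed by more than $1-\epsilon$.

The distance thus lies between $(1-\epsilon)\varphi^{1/p}$ and $\varphi^{1/p}$. Taking $\epsilon$ small proves (b). ∎

## 5 Examples

### 5.1 Two-Stage Projection

We consider the projection in Algorithm 1 of JAS, without its optional back-off. Take the plant (3) with one state, and a controller with $\dot x_k=-x_k$, $u=0$, and two neurons satisfying $v=Dw$. Let $S=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $t,\epsilon\in(0,1)$.

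The weights $D=I+J-t\epsilon I$ are certified by $\Lambda=I$ and any $P\succ0$. We take $P$ nondiagonal, as the change of variables in JAS requires. Suppose that a learning step of size $O(t)$ produces

$$
D'=I+J+tS+t\epsilon I .
$$

These weights are not certified, because the diagonal entries exceed one. The weights $D'-2t\epsilon I$ are certified by $\Lambda=\operatorname{diag}(1-t,1+t)$, so the true distance is at most $2\sqrt2\,t\epsilon$.

Since the neurons are disconnected from the rest of the loop, the first stage of JAS reduces to projecting $(\hat D,\Lambda)=(D',I)$ onto $\hat D+\hat D^\top\preceq2\Lambda$. The isometry $(\hat D,\Lambda)\mapsto(S\hat D^\top S,S\Lambda S)$ preserves this convex set and fixes $(D',I)$. By uniqueness of the projection, the new $\Lambda$ is a multiple of $I$.

The second stage must then enforce $D+D^\top\preceq2I$, which moves the weights by at least $t$. The ratio to the true distance is at least $1/(2\sqrt2\,\epsilon)$, which is unbounded. On the same instance, (6) guarantees ratio 2.

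### 5.2 Training via Regularization

The second procedure of JAS subtracts $\lambda_s\max\{0,\lambda_{\max}(\mathcal E)\}$ from the reward, where $\mathcal E$ is the Schur-complement matrix of (1) and the certificate is trainable. Rescaling the realization can remove this penalty.

Let $\theta_0$ be certified by $P_0$. Let $\theta$ be any ReLU controller that has the same feedthrough from $y$ to $u$, and whose weight matrix $B_{ky}$ from $y$ to $\dot x_k$ has full column rank. The controller $\theta$ may be destabilizing.

Delete the rows and columns of $\mathcal E$ that belong to $x_k$ and $w$. The remaining submatrix depends on the controller and certificate only through the feedthrough, $P_{11}$ and $P_{12}B_{ky}$. By the rank condition, we can match these with their values for $(\theta_0,P_0)$, and then choose $P_{22}$ large enough that $P\succ0$. The submatrix is then negative semidefinite.

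Now multiply $x_k$, $v$ and $w$ by $L>0$, and transform the certificate accordingly. ReLU is positively homogeneous, so the input-output map is unchanged. The rows and columns of $\mathcal E$ belonging to $x_k$ and $w$ are divided by $L$, so the penalty tends to zero as $L\to\infty$. For every weight $\lambda_s$, the penalized objective thus comes arbitrarily close to the unpenalized reward of $\theta$.

## 6 Conclusion

We gave an LMI method for projecting neural network controllers onto a dissipativity constraint. With the plant-side factors of the storage function fixed, its ratio grows as the square root of the condition number of the controller block, and any smaller exponent is NP-hard to achieve. Without a bound on conditioning or controller order, even nearly exponential ratios are NP-hard, including for the nearest real stable matrix.

These lower bounds concern distance in weight space. They do not bound the attainable reward, and they do not apply to methods that first change the realization. The best exponent of $\kappa$ for controllers without neurons, and the best dependence on $n_\phi$ in the Frobenius norm, remain open.

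## References

- A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang (2026). Complexity of output feedback stabilization. arXiv:2609.20636.
- G. Barkai and I. Shames (2026). On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728.
- V. Blondel and J. N. Tsitsiklis (1997). NP-hardness of some linear control design problems. *SIAM J. Control Optim.* 35.
- G. C. Calafiore and L. El Ghaoui (2026). Implicit neural networks as static controllers: certificates and performance separation. arXiv:2607.11122.
- L. Elsner (1985). An optimal bound for the spectral variation of two matrices. *Linear Algebra Appl.* 71.
- N. Gillis and P. Sharma (2018). Finding the nearest positive-real system. *SIAM J. Numer. Anal.* 56.
- F. Gu, H. Yin, L. El Ghaoui, M. Arcak, P. Seiler and M. Jin (2022). Recurrent neural network controllers synthesis with stability guarantees for partially observed systems. *Proc. AAAI*.
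- J. Håstad (2001). Some optimal inapproximability results. *J. ACM* 48.
- N. Junnarkar, M. Arcak and P. Seiler (2024). Synthesizing neural network controllers with closed-loop dissipativity guarantees. arXiv:2404.07373.
- N. Junnarkar, H. Yin, F. Gu, M. Arcak and P. Seiler (2022). Synthesis of stabilizing recurrent equilibrium network controllers. *Proc. IEEE CDC*.
- Z. Liu (2026). Computational complexity of static output feedback stabilization. arXiv:2610.00390.
- J. Löfberg (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.
- Yu. Nesterov and V. Yu. Protasov (2020). Computing closest stable nonnegative matrix. *SIAM J. Matrix Anal. Appl.* 41.
- V. Noferini and F. Poloni (2021). Nearest Ω-stable matrix via Riemannian optimization. *Numer. Math.* 148.
- W. Oettli and W. Prager (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* 6.
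- F.-X. Orbandexivry, Yu. Nesterov and P. Van Dooren (2013). Nearest stable system using successive convex approximations. *Automatica* 49.
- C. Scherer, P. Gahinet and M. Chilali (1997). Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Automat. Control* 42.
- O. Svensson (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing* 9.
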